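\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}

\title{Size and Depth of Logic Programs Strongly Equivalent to\\ Finite Propositional Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar and Ferraris proved that every propositional theory is strongly equivalent to a logic program. This paper shows how the size of that program depends on the nesting allowed in its rules. For each fixed $d$, a finite theory of size $s$ is strongly equivalent, without new atoms, to a program of size $2^{s^{1/d+o(1)}}$ whose heads and bodies have at most $d$ alternating levels of conjunction and disjunction. The exponent $1/d$ is optimal. In the worst case, $\Theta(\log s)$ levels are necessary and sufficient for polynomial size. If nesting is unrestricted and repeated subformulas are stored once, then $O(s\log^2 s)$ subformulas suffice and $\Omega(s\log s)$ may be needed. Without such sharing, size $\Omega(s^3/\log^2 s)$ may be needed.
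\end{abstract}

\section{Introduction}

The answer set semantics covers several layers of syntax. In a \emph{nonnested} rule, the body is a conjunction of literals and the head is a disjunction of literals. In a rule with \emph{nested expressions}~\cite{LTT99}, both may combine conjunction, disjunction and negation freely. \emph{Equilibrium Logic}~\cite{Pea97} also lets implication occur anywhere, which is useful for explaining aggregates~\cite{Fer05} and conditional literals~\cite{HLY14}. For instance, on a domain of $n$ elements, the rule \texttt{r :- q(X) : p(X)} stands for the formula
\begin{equation}\label{eq:K}
K_n \;=\; \big((p_1\to q_1)\wedge\dots\wedge(p_n\to q_n)\big)\to r .
\end{equation}

Cabalar and Ferraris~\cite{CF07} showed that these layers are equally expressive: any theory can be replaced by a \emph{strongly equivalent} program, that is, one with the same answer sets in every context. Their translations can be exponentially large. Cabalar, Pearce and Valverde~\cite{CPV05} proved that no polynomial translation into nonnested programs preserves the vocabulary, and gave one that uses auxiliary atoms. The cost of translating into programs with nested expressions was left open in~\cite{CF07}.

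Nested expressions help because they can count. Let $\theta_t(\dots)$ be a combination of conjunctions and disjunctions saying that at least $t$ of its arguments hold, and let $\Gamma=\bigwedge_i(\neg p_i\vee\neg\neg q_i)$. As we will see, $K_n$ can be replaced by the $n+1$ rules
\begin{equation}\label{eq:Kprog}
\Gamma\wedge\theta_t(p_1\wedge q_1,\dots,p_n\wedge q_n)\;\to\; r\vee\theta_{t+1}(p_1,\dots,p_n)
\qquad(0\le t\le n).
\end{equation}
Short expressions for $\theta_t$ are deeply nested, however, and they repeat the same subexpressions many times. So we ask how much nesting and repetition a translation really needs. Our main result states that:
\begin{quote}
every finite theory of size $s$ is strongly equivalent, in its own vocabulary, to a program of depth $d$ and size $2^{s^{1/d+o(1)}}$, for each fixed $d$, and also to a program of unrestricted depth with $O(s\log^2s)$ distinct subformulas.
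\end{quote}
Here depth counts alternations of conjunction and disjunction. The theorem of~\cite{CF07} gives the case $d=1$. Already for $d=2$, with bodies in CNF and heads in DNF, the size drops to $2^{O(\sqrt{s\log s})}$. At logarithmic depth it becomes polynomial.

Formula~(\ref{eq:K}) shows that these bounds are close to the best possible. The exponent $1/d$ cannot be lowered, polynomial size requires logarithmic depth, and $\Omega(s\log s)$ distinct subformulas are needed. By contrast, in classical logic $K_n$ is equivalent to a single rule of depth two and linear size.

Other work following~\cite{CF07} has dealt with minimal nonnested programs~\cite{CPV07}, infinitary formulas~\cite{HLPV17} and normal forms with an extra connective~\cite{Wer26}. We know of no earlier trade-off between size and depth for these translations, and of no earlier quasi-linear translation in the original vocabulary. Our tools come from circuit complexity. The main one is Berkowitz's notion of a slice function~\cite{Ber82}. We combine it with the cutting of formulas into pieces~\cite{Bre74}, the blockwise counting used for threshold functions~\cite{KPPY84}, and sorting networks~\cite{AKS83,Bat68}. A Boolean relative of nested programs, decision lists with monotone queries, is studied in~\cite{AJS23}. Polynomial size alone follows quickly from these tools. The contribution of this paper lies in the bounds for each depth, the quasi-linear bound and the lower bounds.

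Section~\ref{sec:prelim} fixes the definitions and states the results precisely. Section~\ref{sec:cm} obtains programs of bounded depth by letting each rule remove a large group of countermodels. Section~\ref{sec:syn} obtains the quasi-linear bound by a recursive transformation. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Signatures and theories are finite, and a theory is identified with the conjunction of its formulas. We write $[n]$ for $\{1,\dots,n\}$ and $\log$ for the binary logarithm. Constants hidden in $O$ and $\Omega$ are absolute unless a parameter is said to be fixed.

\subsection{Logic of here-and-there}

Formulas are built from atoms and $\bot$ with the binary connectives $\wedge$, $\vee$ and $\to$. We abbreviate $F\to\bot$ as $\neg F$, and $\neg\bot$ as $\top$. An \emph{interpretation} is a pair $(X,Y)$ of sets of atoms with $X\subseteq Y$. We use the three-valued presentation of the semantics.

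\begin{define}[value, satisfaction]
Under $(X,Y)$, an atom has value $2$ if it is in $X$, value $1$ if it is in $Y\setminus X$, and value $0$ otherwise. The value of $\bot$ is $0$. Conjunction takes the minimum and disjunction the maximum. If $F$ and $G$ have values $u$ and $v$, then $F\to G$ has value $2$ when $u\le v$, and value $v$ otherwise. We write $(X,Y)\models F$, and call $(X,Y)$ a \emph{model} of $F$, when $F$ has value $2$. The other interpretations are \emph{countermodels}.
\end{define}

An interpretation \emph{violates} $F\to G$ if it satisfies $F$ and does not satisfy $G$. The following facts are standard.

\begin{property}\label{pr:ht}
\begin{enumerate}
\item[(a)] If $(X,Y)\models F$ then $(Y,Y)\models F$.
\item[(b)] $(X,Y)\models\neg F$ iff $(Y,Y)\not\models F$.
\item[(c)] $(X,Y)\models F\to G$ iff neither $(X,Y)$ nor $(Y,Y)$ violates $F\to G$.
\end{enumerate}
\end{property}

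\subsection{Logic programs}

A \emph{nested expression} is a formula all of whose implications are negations. A \emph{rule} is an implication $B\to H$ between nested expressions, its \emph{body} and \emph{head}. A \emph{program} is a set of rules. By Property~\ref{pr:ht}(b), nested expressions are monotone in $X$:

\begin{property}\label{pr:mono}
If $E$ is a nested expression, $(X,Y)\models E$ and $X\subseteq X'\subseteq Y$, then $(X',Y)\models E$.
\end{property}

A set $Y$ is an \emph{answer set} of a theory if $(Y,Y)$ is a model and no $(X,Y)$ with $X\subsetneq Y$ is one. Theories $T_1$ and $T_2$ are \emph{strongly equivalent} if $T_1\cup T$ and $T_2\cup T$ have the same answer sets for every $T$. By~\cite{LPV01}, this holds exactly when $T_1$ and $T_2$ have the same models. Our translations rely on the following criterion.

\begin{lemma}\label{lem:crit}
If the interpretations that violate some rule of $\Pi$ are exactly the countermodels of $F$, then $\Pi$ is strongly equivalent to $F$.
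\end{lemma}
\begin{proof}
By Property~\ref{pr:ht}(c), $(X,Y)\models\Pi$ iff both $(X,Y)$ and $(Y,Y)$ are models of $F$. By Property~\ref{pr:ht}(a), this amounts to $(X,Y)\models F$.
\end{proof}

The \emph{size} of a formula is the number of nodes in its syntax tree. Its \emph{shared size} is the number of its distinct subformulas, that is, its size when stored as a directed acyclic graph. Its \emph{height} is the height of its syntax tree when conjunctions and disjunctions may take any number of arguments. For $n\ge2$, $K_n$ has size $4n+1$ and height $3$.

\begin{define}[depth]
The class $\CC_0=\DD_0$ consists of the atoms, $\bot$, and the nested expressions of the form $\neg E$. The class $\CC_{d+1}$ consists of the conjunctions of any number of members of $\DD_d$, and $\DD_{d+1}$ of the disjunctions of any number of members of $\CC_d$. Expressions in $\CC_d\cup\DD_d$ have \emph{depth} at most $d$. A program has depth at most $d$ if all its bodies and heads do.
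\end{define}

Nonnested programs have depth at most $1$. For $d\ge1$, $\CC_d$ is closed under conjunction and $\DD_d$ under disjunction. Giving every negation depth $0$ only strengthens our lower bounds. The upper bounds do not exploit it, since the expressions we construct are built with $\wedge$ and $\vee$ from the \emph{basic expressions} $\top$, $\bot$, $a$, $\neg a$ and $\neg\neg a$, where $a$ is an atom.

\begin{theorem}[Main result]\label{th:main}
There is a constant $\gamma$ with the following property. Let $F$ be a finite theory of size $s\ge2$ and height at most $h$, and let $d,h\ge1$ be integers. Then $F$ is strongly equivalent to each of the following, none of which contains new atoms:
\begin{enumerate}
\item[(i)] a program of depth at most $d$ and size $2^{O(d\,s^{1/d}(\log s)^{1-1/d})}$;
\item[(ii)] a program of depth at most $d$ and size $2^{O(d\,s^{\gamma/d})}$;
\item[(iii)] a program of shared size $O(s\log s\cdot\min\{h,\log s\})$.
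\end{enumerate}
\end{theorem}

Bound (i) is the sharper one for fixed $d$. Bound (ii) is polynomial for $d=\lceil\log s\rceil$.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $n\ge9$, and let $\Pi$ be a program strongly equivalent to $K_n$.
\begin{enumerate}
\item[(i)] If the bodies of $\Pi$ have depth at most $d$, where $1\le d\le\log n$, then $\Pi$ has size $2^{\Omega(d\,n^{1/d})}$, whatever the depth of its heads.
\item[(ii)] $\Pi$ has shared size $\Omega(n\log n)$.
\item[(iii)] $\Pi$ has size $\Omega(n^3/\log^2n)$.
\end{enumerate}
\end{theorem}

\subsection{Counting with nested expressions}\label{sec:count}

Ajtai, Koml\'os and Szemer\'edi~\cite{AKS83} constructed sorting networks on $N$ inputs with $O(\log N)$ layers and $O(N\log N)$ comparators. Feed such a network a list $M$ of $N$ nested expressions, and let each comparator turn $E,E'$ into $E\vee E'$ and $E\wedge E'$. The outputs are nested expressions $\theta_1(M),\dots,\theta_N(M)$, and an interpretation satisfies $\theta_t(M)$ iff it satisfies at least $t$ entries of $M$. Together they add $O(N\log N)$ subformulas, and $O(\log N)$ levels of binary connectives, to those of $M$. We put $\theta_0(M)=\top$, and $\theta_t(M)=\bot$ for $t>N$.

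A \emph{block} is a list $L$ of atoms, possibly with repetitions, and $|L|$ is its length. Given $(X,Y)$, we write $\#L$ for the number of entries of $L$ that belong to $X$. A \emph{test over $L$} is a condition $P$ on interpretations that depends only on the values of the atoms in $L$. Its complement is written $\overline P$. A nested expression \emph{defines} a condition if its models are exactly the interpretations meeting that condition. By Property~\ref{pr:mono}, not every test can be defined. We therefore work with slices, following~\cite{Ber82}.

\begin{define}[slice]
For a test $P$ over $L$ and $0\le t\le|L|$, the \emph{slice} $P^t$ is the condition
\[
\#L>t,\quad\text{or}\quad \#L=t\text{ and }P\text{ holds}.
\]
\end{define}

\begin{lemma}\label{lem:base}
Every slice of a test over a block of length $w$ is defined by an expression in $\CC_2$ and by one in $\DD_2$. Both have size $O((w+1)3^w)$ and use only atoms of the block.
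\end{lemma}
\begin{proof}
Let $A$ be the set of atoms in the block. It suffices to consider the at most $3^w$ interpretations over $A$. If $(X,Y)$ meets $P^t$ and $X\subsetneq X'\subseteq Y$, then the count at $(X',Y)$ exceeds $t$, so $(X',Y)$ meets $P^t$ too. Consider
\[
\bigwedge_{a\in X}a\wedge\bigwedge_{a\in Y\setminus X}\neg\neg a\wedge\bigwedge_{a\in A\setminus Y}\neg a
\qquad\text{and}\qquad
\bigvee_{a\in Y\setminus X}a\vee\bigvee_{a\in Y}\neg a\vee\bigvee_{a\in A\setminus Y}\neg\neg a .
\]
The models of the first expression are the $(X',Y)$ with $X'\supseteq X$. The countermodels of the second are the $(X',Y)$ with $X'\subseteq X$. Hence $P^t$ is defined by the disjunction of the first over all $(X,Y)$ that meet $P^t$. It is also defined by the conjunction of the second over all $(X,Y)$ that do not.
\end{proof}

\section{Proving Theorem~\ref{th:main}(i) and (ii) by grouping countermodels}\label{sec:cm}

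The second proof in~\cite{CF07} spends one rule on each countermodel. We cut the formula into pieces, and spend one rule on all the countermodels that give each piece the same value and the same count. The bodies and heads are obtained by repeating this step inside the pieces.

A \emph{term} is a formula whose leaves may also be the truth values $0,1,2$. Terms occur only in the proof and never in the resulting program. The block of a term is the list of its atom occurrences, and its \emph{weight} is the length of that list. A \emph{value test} is a condition ``the value of $G$ belongs to $V$'', where $G$ is a term and $V\subseteq\{0,1,2\}$. It is a test over the block of $G$, and its weight is that of $G$. The complement of a value test is a value test.

\begin{lemma}\label{lem:cut}
Let $P$ be a value test of weight $w$ with block $L$, and let $b\ge1$ be real. Then $L$ can be partitioned into $\ell\le2w/b+1$ blocks $L_1,\dots,L_\ell$ of length at most $b$, and there are a set $Z\subseteq\{0,1,2\}^\ell$ and value tests $P_{j,\alpha}$ with block $L_j$, for $j\in[\ell]$ and $\alpha\in\{0,1,2\}^\ell$, with the following property. Each interpretation meets all of $P_{1,\alpha},\dots,P_{\ell,\alpha}$ for exactly one $\alpha$, and it meets $P$ iff this $\alpha$ is in $Z$.
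\end{lemma}
\begin{proof}
Let $P$ say that the value of $G$ is in $V$. While the remaining tree has weight above $b$, choose a lowest node whose subtree has weight above $b/2$. This subtree has weight at most $b$, because it is a leaf or has two children of weight at most $b/2$. Detach it as the next piece, and leave in its place a weightless leaf marked with the number of that piece. This happens at most $2w/b$ times. What remains at the end is piece $\ell$. Let $L_j$ be the block of piece $j$.

Let $P_{j,\alpha}$ say that piece $j$ has value $\alpha_j$ when each mark $i$ in it is replaced by the truth value $\alpha_i$. Piece $j$ contains only marks $i<j$. By induction on $j$, the tests $P_{1,\alpha},\dots,P_{j,\alpha}$ all hold iff $\alpha_1,\dots,\alpha_j$ are the values taken in $G$ by the roots of the first $j$ pieces. So we can take $Z=\{\alpha:\alpha_\ell\in V\}$.
\end{proof}

\begin{define}[profile]
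In the setting of Lemma~\ref{lem:cut}, a \emph{profile} is a tuple $\pi=(\alpha,t_1,\dots,t_\ell)$ with $0\le t_j\le|L_j|$. We put $|\pi|=\sum_jt_j$. The profile \emph{of an interpretation} consists of its unique $\alpha$ and the numbers $\#L_1,\dots,\#L_\ell$. With each profile we associate two conditions:
\[
B_\pi:\ (P_{j,\alpha})^{t_j}\text{ holds for every }j,
\qquad\qquad
H_\pi:\ (\overline{P_{j,\alpha}})^{t_j}\text{ holds for some }j.
\]
We call $\pi$ \emph{$t$-good} if $|\pi|>t$, or $|\pi|=t$ and $\alpha\in Z$.
\end{define}

\begin{lemma}\label{lem:profile}
For every interpretation:
\begin{enumerate}
\item[(a)] it has profile $\pi$ iff it meets $B_\pi$ and fails $H_\pi$;
\item[(b)] it meets $P^t$ iff it meets $B_\pi$ for some $t$-good $\pi$;
\item[(c)] it meets $P^t$ iff it meets $H_\pi$ for every $\pi$ that is not $t$-good.
\end{enumerate}
\end{lemma}
\begin{proof}
By the definition of a slice, an interpretation with profile $\pi$ meets $B_\pi$ and fails $H_\pi$. Conversely, suppose that $B_\pi$ holds. Then $\#L_j\ge t_j$ for all $j$, and if these are all equalities then every $P_{j,\alpha}$ holds. Thus
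\begin{equation}\label{eq:B}
\text{if $B_\pi$ holds, then the profile is $\pi$ or $\#L>|\pi|$.}
\end{equation}
If $H_\pi$ fails, then $\#L_j\le t_j$ for all $j$, and again equalities force every $P_{j,\alpha}$ to hold. Thus
\begin{equation}\label{eq:H}
\text{if $H_\pi$ fails, then the profile is $\pi$ or $\#L<|\pi|$.}
\end{equation}
This proves (a).

Now let $\pi_0$ be the profile of the interpretation, so that $P^t$ holds iff $\pi_0$ is $t$-good. If $P^t$ holds, then $\pi_0$ is a witness for (b). If $B_\pi$ holds for a $t$-good $\pi$, then (\ref{eq:B}) gives $\pi_0=\pi$ or $\#L>|\pi|\ge t$, and $P^t$ holds in both cases.

For (c), if $P^t$ fails, then $\pi_0$ is not $t$-good and $H_{\pi_0}$ fails. If $H_\pi$ fails for some $\pi$ that is not $t$-good, then (\ref{eq:H}) gives $\pi_0=\pi$ or $\#L<|\pi|\le t$, and $P^t$ fails in both cases.
\end{proof}

We can now control the number of rules and their size separately.

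\begin{proposition}\label{prop:upper}
Let $F$ have size $s\ge2$, let $d\ge2$, and let $k,m\ge1$ be reals with $m\,k^{d-1}\log s\ge s$. Then $F$ is strongly equivalent to a program without new atoms that has $s^{O(m)}$ rules, each of size $s^{O(dk)}$, with bodies in $\CC_d$ and heads in $\DD_d$.
\end{proposition}
\begin{proof}
Put $w_e=k^{e-1}\log s$, which is at least $1$ for $e\ge1$. We claim that, for $e\ge2$, every slice of a value test of weight at most $\min\{w_e,s\}$ is defined both in $\CC_e$ and in $\DD_e$, with size $s^{O(ek)}$ and without new atoms.

For $e=2$, Lemma~\ref{lem:base} gives size $O(s\,3^{k\log s})=s^{O(k)}$. To pass from $e$ to $e+1$, apply Lemma~\ref{lem:cut} with $b=w_e$. There are $\ell\le2k+1$ blocks, hence at most $(3(s+1))^\ell=s^{O(k)}$ profiles. By the induction hypothesis, each $B_\pi$ is defined by a conjunction of $\ell$ members of $\CC_e$, which is again in $\CC_e$. Likewise each $H_\pi$ is defined in $\DD_e$. Lemma~\ref{lem:profile}(b) now defines $P^t$ in $\DD_{e+1}$, and Lemma~\ref{lem:profile}(c) defines it in $\CC_{e+1}$. The size bound is multiplied by a factor $s^{O(k)}$ that does not depend on $e$. This proves the claim.

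Finally, apply Lemma~\ref{lem:cut} with $b=w_d$ to the test ``$F$ has value $2$''. We get $\ell\le2s/w_d+1\le\min\{2m+1,2s+1\}$ blocks, and so $s^{O(m)}$ profiles. For each profile $\pi$ with $\alpha\notin Z$, form a rule whose body defines $B_\pi$ in $\CC_d$ and whose head defines $H_\pi$ in $\DD_d$. By the claim, its size is $\ell\,s^{O(dk)}=s^{O(dk)}$. By Lemma~\ref{lem:profile}(a), this rule is violated exactly by the interpretations with profile $\pi$. Hence the interpretations violating some rule are the countermodels of $F$, and Lemma~\ref{lem:crit} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
For $d=1$, Theorem~2 of~\cite{CF07} gives a program with one nonnested rule of size $O(s)$ for each of the at most $3^s$ countermodels. For $d\ge2$, use Proposition~\ref{prop:upper} with $m=k=(s/\log s)^{1/d}$. The total size is $2^{O(dk\log s)}$, as required.
\end{proof}

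When $d$ is close to $\log s$, the factor $s^{O(k)}$ paid at each level is too large. In that range we count only once, using Berkowitz's replacement of negated inputs by thresholds~\cite{Ber82}.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Lemma~\ref{lem:cut} with $b=w/2$ writes a value test of weight $w\ge2$ as a disjunction of at most $3^5$ conjunctions, each of at most five value tests of weight at most $w/2$. A value test of weight at most $1$ is constant, or is a disjunction of conditions ``atom $a$ has value $v$''. By recursion, ``$F$ has value $2$'' is a combination of such conditions and constants with $O(\log s)$ levels of binary conjunctions and disjunctions.

Let $A$ be the set of atoms of $F$, and let $0\le t\le|A|$. Obtain $E_t$ from this combination by replacing the conditions that $a$ has value $0$, $1$ and $2$ with, respectively,
\[
\neg a,\qquad \neg\neg a\wedge\theta_t(A\setminus\{a\}),\qquad a .
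\]
If $|X\cap A|=t$, then $\theta_t(A\setminus\{a\})$ is satisfied iff $a\notin X$, so $E_t$ is satisfied iff $F$ is. Therefore the rule
\[
\theta_t(A)\to\theta_{t+1}(A)\vee E_t
\]
is violated exactly by the countermodels of $F$ with $|X\cap A|=t$. By Lemma~\ref{lem:crit}, these $|A|+1$ rules are strongly equivalent to $F$. Their bodies and heads have at most $c_0\log s$ binary levels above basic expressions, for a constant $c_0\ge1$.

Put $\gamma=2c_0$. The case $d=1$ follows from part (i), so let $d\ge2$ and $g=\lceil c_0\log s/(d-1)\rceil$. We show by induction on $e$ that an expression with at most $eg$ binary levels has equivalents in $\CC_{e+1}$ and in $\DD_{e+1}$ of size $2^{O((e+1)2^g)}$. This is clear for $e=0$. For $e\ge1$, the top $g$ levels combine at most $2^g$ subexpressions with at most $(e-1)g$ levels each. By distributivity, this combination is a disjunction of at most $2^{2^g}$ conjunctions of distinct such subexpressions. Substituting their equivalents in $\CC_e$ gives a member of $\DD_{e+1}$, and multiplies the size bound by $2^{O(2^g)}$. The case of $\CC_{e+1}$ is dual.

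Take $e=d-1$. Since $2^g\le2s^{\gamma/d}$, each rule gets depth at most $d$ and size $2^{O(ds^{\gamma/d})}$. The number of rules is absorbed in this bound, because $\log s\le d\,s^{1/d}$.
\end{proof}

For an example, take $K_n$, where the idea can be applied in a simpler form. Split $[n]$ into groups $N_1,\dots,N_\ell$. For all $t_1,\dots,t_\ell$ with $0\le t_j\le|N_j|$, form the rule
\[
\Gamma\wedge\bigwedge_j\theta_{t_j}(p_i\wedge q_i: i\in N_j)\;\to\;
r\vee\bigvee_j\theta_{t_j+1}(p_i:i\in N_j).
\]
Some such rule is violated iff $\Gamma$ is satisfied, $r\notin X$, and in each group as many of the $p_i\wedge q_i$ are satisfied as of the $p_i$. The last condition says that $p_i\in X$ implies $q_i\in X$, while $\Gamma$ says that $p_i\in Y$ implies $q_i\in Y$. So some rule is violated iff $K_n$ is, and Property~\ref{pr:ht}(c) gives strong equivalence. A single group yields~(\ref{eq:Kprog}). With groups of about $\sqrt{n\log n}$ indices, and the thresholds expanded into CNF in the body and DNF in the head, we get depth two and size $2^{O(\sqrt{n\log n})}$.

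\section{Proving Theorem~\ref{th:main}(iii) by a recursive transformation}\label{sec:syn}

The previous proof builds a separate expression $E_t$ for each count $t$, which can take quadratically many subformulas even with sharing. We now build all the slices of a test together, from the slices of its parts.

A \emph{table} for a test $P$ over $L$ is a list of nested expressions defining $P^0,\dots,P^{|L|}$. The entries that an interpretation satisfies form an initial segment of the table. Their number is $\#L+1$ if $P$ holds, and $\#L$ otherwise. The \emph{cost} of a construction is the number of new subformulas it creates.

\begin{lemma}\label{lem:table}
\begin{enumerate}
\item[(a)] From tables for tests $P$ and $Q$ over $L$, tables for ``$P$ and $Q$'' and for ``$P$ or $Q$'' can be built at cost $O(|L|+1)$.
\item[(b)] Let $L$ be the concatenation of $L_1,\dots,L_\ell$, where $\ell\ge1$, and put $N=|L|+\ell$. From tables for tests $P_j$ over $L_j$, tables for the tests ``every $P_j$ holds'' and ``some $P_j$ holds'' over $L$ can be built at cost $O(N\log 2N)$.
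\end{enumerate}
\end{lemma}
\begin{proof}
For (a), combine the two tables entry by entry. For (b), let $M$ be the concatenation of the given tables. It has $N$ entries. An interpretation satisfies $\#L+u$ of them, where $u$ is the number of tests $P_j$ that hold. Take as the $t$-th entries of the two new tables
\[
\theta_{t+1}(L)\vee\theta_{t+\ell}(M)
\qquad\text{and}\qquad
\theta_t(L)\wedge\theta_{t+1}(M).
\]
Since $0\le u\le\ell$, both are satisfied when $\#L>t$, and neither is when $\#L<t$. When $\#L=t$, the first is satisfied iff $u=\ell$, and the second iff $u\ge1$. One sorting network for $L$ and one for $M$ supply all the thresholds.
\end{proof}

For formulas of small height we can apply this lemma along the syntax tree. For the others we need a balanced decomposition, as in~\cite{Bre74}.

A \emph{fragment} of the binary syntax tree of $F$ is either a full subtree, or a full subtree from which one proper subtree has been removed, leaving a \emph{hole}. Its block lists the atom occurrences in it. Its \emph{behaviour} under an interpretation is the function from $\{0,1,2\}$ to itself that maps the value placed in the hole to the value of the root. If there is no hole, this function is constant. There are at most $27$ behaviours, and ``the behaviour is $f$'' is a test over the block of the fragment.

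\begin{lemma}\label{lem:frag}
A fragment with $N\ge2$ nodes can be partitioned into at most two single connective nodes and at most five fragments of at most $N/2$ nodes each. Its behaviour is a function of the behaviours of these smaller fragments.
\end{lemma}
\begin{proof}
Suppose first that there is no hole. Take a lowest node $v$ whose subtree has more than $N/2$ nodes; it is not a leaf. Removing $v$ leaves the subtrees of its two children and a possibly empty part above $v$. Each has at most $N/2$ nodes.

If there is a hole, let $v$ be its lowest ancestor with more than $N/2$ nodes of the fragment at or below it. Removing $v$ leaves the part above $v$, the part on the side of the hole, and the full subtree of the other child of $v$. The first two are empty or are fragments with at most $N/2$ nodes. If the third has more than $N/2$ nodes, split it as in the first case.

In both cases the behaviour is obtained by composing the behaviours of the parts with the truth functions of the removed nodes.
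\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Let $L$ be the block of $F$. Suppose that we have a table $E_0,\dots,E_{|L|}$ for the test ``$F$ has value $2$''. The rule
\begin{equation}\label{eq:final}
\theta_t(L)\to E_t
\end{equation}
is violated exactly by the countermodels of $F$ with $\#L=t$. By Lemma~\ref{lem:crit}, the rules~(\ref{eq:final}) for $0\le t\le|L|$ are strongly equivalent to $F$. They add $O(s\log s)$ subformulas to the table. We build the table in two ways.

\emph{Cost $O(hs\log s)$.} Regard $F$ as a tree of height at most $h$, with conjunctions and disjunctions of any arity. For every node, going upwards, we build tables for its eight value tests. Lemma~\ref{lem:base} handles a leaf at constant cost. At the other nodes we use the following facts.
\begin{itemize}
\item A conjunction has value $v$ iff every argument has value at least $v$ and some argument has value $v$.
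\item A disjunction has value $v$ iff every argument has value at most $v$ and some argument has value $v$.
\item An implication has value $v$ iff its two arguments take one of a fixed set of at most nine pairs of values.
\end{itemize}
A table for the always false test comes from Lemma~\ref{lem:table}(b), applied to the always false tests of the arguments. So each node needs a bounded number of applications of Lemma~\ref{lem:table}, at cost $O(N\log s)$ if its subformula has size $N$. Subformulas at the same distance from the root are disjoint, so the total cost is $O(hs\log s)$.

\emph{Cost $O(s\log^2s)$.} Split $F$ recursively by Lemma~\ref{lem:frag}, until the fragments have one node and hence are leaves. For each fragment obtained, we build tables for the always false test and for the $27$ tests ``the behaviour is $f$''. Leaves and the always false test are treated as before. For a fragment with $N\ge2$ nodes, each of the other tests is a disjunction of a bounded number of conditions of the form ``every part has the prescribed behaviour''. Lemma~\ref{lem:table} therefore gives all its tables at cost $O(N\log s)$. The recursion has at most $1+\log s$ levels, and the fragments on one level are disjoint, so the total cost is $O(s\log^2s)$. The table we need is that of the constant behaviour $2$ of the whole formula.
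\end{proof}

The bound $O(s\log^2s)$ does not need the networks of~\cite{AKS83}. In the second construction, $M$ consists of at most five lists that are already sorted. The sorted form of each $L_j$ is also available, as the table of the always false test. A bounded number of Batcher's merging networks~\cite{Bat68}, each with $O(N\log 2N)$ comparators, can therefore replace each sorting network.

\section{Lower Bounds}\label{sec:lower}

Fix a program $\Pi$ strongly equivalent to $K_n$. Let $Y$ be the set of all atoms of $K_n$, and for $I\subseteq[n]$ let $X_I=\{p_i,q_i:i\in I\}$.

For a nested expression $E$, put $E^*(I)=1$ if $(X_I,Y)\models E$, and $E^*(I)=0$ otherwise. This is a monotone Boolean function of the variables $x_i$, read as ``$i\in I$''. We obtain a formula for it from $E$ in two steps. First replace each maximal negated subformula by a constant, using Property~\ref{pr:ht}(b). Then replace $p_i$ and $q_i$ by $x_i$, and all other atoms by $0$. These steps do not increase size, shared size or depth.

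For a rule $\rho=(B\to H)$ of $\Pi$, let
\[
A_\rho=\{I\subseteq[n]: B^*(I)=1,\ H^*(I)=0\}.
\]
All three lower bounds come from the following lemma.

\begin{lemma}\label{lem:anti}
The families $A_\rho$ are antichains, and every subset of $[n]$ belongs to one of them. In particular, $\Pi$ has at least $n+1$ rules, and every $I\subseteq[n]$ is a minimal true set of $B^*$ for some body $B$.
\end{lemma}
\begin{proof}
Under $(X_I,Y)$, each $p_i\to q_i$ has value $2$ and $r$ has value $1$. So $(X_I,Y)$ is a countermodel of $K_n$, and of $\Pi$. On the other hand $(Y,Y)$ is a model. By Property~\ref{pr:ht}(c), $(X_I,Y)$ violates some rule $\rho$, that is, $I\in A_\rho$.

Suppose that $I\subsetneq J$ both lie in $A_\rho$. Choose $j\in J\setminus I$ and put $X=X_I\cup\{p_j\}$. Since $X_I\subseteq X\subseteq X_J$, Property~\ref{pr:mono} shows that $(X,Y)$ violates $\rho$. But under $(X,Y)$ the antecedent of $K_n$ has value $1$, as does $r$. So $(X,Y)$ is a model of $K_n$, a contradiction.

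The $n+1$ sets of a maximal chain thus need different rules. Finally, if $I\in A_\rho$ and $J\subsetneq I$, then $H^*(J)=0$ and $J\notin A_\rho$, so $B^*(J)=0$.
\end{proof}

\subsection{Bounded depth}

We show that a small and shallow body has few minimal true sets, in the spirit of the counting of isolated solutions in~\cite{PPZ99}. An \emph{$\eta$-random restriction} treats the variables independently: it leaves each one free with probability $\eta$, and otherwise fixes it to a uniform bit.

We use the following consequence of Theorem~1.1 of Harsha, Molli and Shankar~\cite{HMS23}. There is a constant $c\ge1$ such that, if $f$ has an AND--OR formula of unbounded fan-in with depth at most $d$ and at most $S$ leaves, where $d\ge2$, then for every integer $t\ge1$ an $\eta$-random restriction $\sigma$ satisfies
\begin{equation}\label{eq:hms}
\Pr\big[f|_\sigma\text{ has decision tree depth}\ge t\big]\le(\eta\lambda)^t,
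\qquad\text{where }\lambda=\Big(c\Big(1+\frac{\log S}{d}\Big)\Big)^{d-1}.
\end{equation}
(Their bound is $\lambda=O(32^{d-1}(1+\frac{\log S}{d-1})^{d-1})$; we have absorbed the constants into $c$.)

\begin{proposition}\label{prop:lower}
If $\Pi$ has $R$ rules, and its bodies have size at most $S$ and depth at most $d$, where $d\ge1$, then $\lambda\ln(2R)\ge n/48$, with $\lambda$ as in~(\ref{eq:hms}).
\end{proposition}
\begin{proof}
For $d=1$ we have $\lambda=1$, and each $B^*$ has at most $n$ minimal true sets. Lemma~\ref{lem:anti} gives $2R\ge2^{n+1}/n\ge2^{n/2}$, which suffices.

Let $d\ge2$, let $f=B^*$ for a body $B$, and put $\eta=1/(3\lambda)$. Choose $I\subseteq[n]$ uniformly. Independently, form $W\subseteq[n]$ by including each element with probability $\eta$. Fixing the variables outside $W$ according to $I$ gives an $\eta$-random restriction $\sigma$. The number $|W\cap I|$ is binomial with mean $\mu=n/(6\lambda)$.

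If $I$ is a minimal true set of $f$, then flipping any variable in $W\cap I$ changes the value of $f|_\sigma$ at the point given by $I$. Every decision tree for $f|_\sigma$ then has depth at least $|W\cap I|$. By the Chernoff bound and~(\ref{eq:hms}),
\[
\Pr[I\text{ is a minimal true set of }f]
\le\Pr\big[|W\cap I|<\mu/2\big]+3^{-\lceil\mu/2\rceil}
\le2\exp(-\mu/8).
\]
Summing over the rules and using Lemma~\ref{lem:anti}, we obtain $1\le2R\exp(-n/(48\lambda))$.
\end{proof}

For fixed $d\ge2$ and $S\ge2$, this says that $\log R\cdot(\log S)^{d-1}=\Omega(n)$. So the exchange between the number of rules and their size in Proposition~\ref{prop:upper} is also optimal, up to a factor $O((\log s)^{d-1})$ in this product.

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Let $S$ be the size of $\Pi$, and put $z=1+(\log S)/d$. Since $R\le S$, we have $\ln(2R)\le1+\log S\le dz$. Proposition~\ref{prop:lower} gives $n\le48d\,(cz)^d$, and hence $z\ge n^{1/d}/(96c)$. Also $d\le\log n\le\log S$, because $S\ge R>n$. Therefore
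\[
2\log S\ge d+\log S=dz\ge d\,n^{1/d}/(96c).\qedhere
\]
\end{proof}

\subsection{Unbounded depth}

Put $m=\lfloor n/2\rfloor$, and let $Q_j=\{m+1,\dots,m+j\}$ for $j\in[m]$. The first proof adapts the disjoint paths argument of Pippenger and Valiant~\cite{PV76}.

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
The distinct subformulas of $\Pi$ give one monotone circuit that computes $B^*$ for every body $B$. It has a single input node for each $x_i$, and its number $w$ of wires is at most twice the shared size of $\Pi$.

For $i,j\in[m]$, say that a node \emph{switches at $(i,j)$} if it is false on $[i-1]\cup Q_j$ and true on $[i]\cup Q_j$. By Lemma~\ref{lem:anti}, some node $v_{i,j}$ has $[i]\cup Q_j$ as a minimal true set, and so it switches at $(i,j)$. By monotonicity, a gate that switches has an argument that switches. The only input that switches at $(i,j)$ is $x_i$. We can thus choose a path from $x_i$ to $v_{i,j}$ all of whose nodes switch at $(i,j)$. Let $u_{i,j}$ be the sum of the out-degrees of its nodes.

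Fix $j$. By monotonicity, each node switches for at most one $i$. The $m$ paths are therefore disjoint, and $\sum_iu_{i,j}\le w$.

Now fix $i$. The nodes $v_{i,1},\dots,v_{i,m}$ are distinct, since the sets $[i]\cup Q_j$ form a strict chain. Start a random walk at $x_i$. At a node of out-degree $k$, it stops or follows one of the outgoing wires, each with probability $1/(k+1)\ge2^{-k}$. It stops at $v_{i,j}$ with probability at least $2^{-u_{i,j}}$. Hence $\sum_j2^{-u_{i,j}}\le1$, and convexity gives $\sum_ju_{i,j}\ge m\log m$.

Summing in both orders, we get $m^2\log m\le mw$. So $w\ge m\log m$.
\end{proof}

The last proof uses approximating polynomials, as in Tal's formula lower bounds~\cite{Tal17}. We need the following fact. If a Boolean function has a formula with $z$ leaves over conjunction, disjunction and classical negation, and $0<\varepsilon\le1/3$, then some real polynomial of degree $O(\sqrt z\log(1/\varepsilon))$ is within $\varepsilon$ of it at every Boolean input. This follows from Reichardt's $O(\sqrt z)$ bound on quantum query complexity~\cite{Rei11}, repetition, and the polynomial method~\cite{BBCMW01}.

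\begin{proof}[Proof of Theorem~\ref{th:lower}(iii)]
We may assume that $\Pi$ has at most $n^3$ rules. Choose $J\subseteq[m]$ and $j\in[m]$ uniformly and independently, and let $\delta_\rho$ be the probability that $J\cup Q_j\in A_\rho$. By Lemma~\ref{lem:anti}, $\sum_\rho\delta_\rho\ge1$. Also $\delta_\rho\le1/m$, because for each $J$ at most one $j$ qualifies. The rules with $\delta_\rho<1/(2n^3)$ contribute at most $1/2$ to the sum. So at least $m/2$ rules have $\delta_\rho\ge1/(2n^3)$. It suffices to show that each of them has size $\Omega(n^2/\log^2n)$.

Let $\rho$ be such a rule, of size $z$. Choose $j$ so that the indicator function $f(J)$ of $J\cup Q_j\in A_\rho$ has mean $\delta\ge1/(2n^3)$. This function has a Boolean formula with at most $z$ leaves. No two of its true points are adjacent in the $m$-dimensional cube, since $A_\rho$ is an antichain. Its Fourier coefficients therefore satisfy
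\[
\sum_{U\subseteq[m]}\hat f(U)^2=\delta,
\qquad
\sum_{U\subseteq[m]}(m-2|U|)\hat f(U)^2=\sum_{i=1}^m\mathbb E\big[f(J)f(J\triangle\{i\})\big]=0 .
\]
Put $\omega=\sum_{|U|>m/4}\hat f(U)^2$. Then
\[
m\delta/2=\sum_U|U|\hat f(U)^2\le m\delta/4+m\omega,
\]
so $\omega\ge\delta/4\ge1/(8n^3)>n^{-4}$. By Parseval's identity, every polynomial of degree at most $m/4$ has mean squared distance greater than $n^{-4}$ from $f$. The approximating polynomial for $\varepsilon=n^{-2}$ must thus have degree above $m/4$. Hence $\sqrt z\log n=\Omega(n)$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:tight}
Consider the worst case, over theories of size at most $s$, of translation into strongly equivalent programs.
\begin{enumerate}
\item[(a)] For each fixed $d\ge1$, the size needed at depth at most $d$ is $2^{s^{1/d+o(1)}}$.
\item[(b)] There is a constant $\kappa_0$ such that, for $\kappa_0\le\kappa\le s$, the depth needed to achieve size $s^\kappa$ is $\Theta(\log s/\log\kappa)$.
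\item[(c)] For theories of height at most $h$, where $h\ge3$ is fixed, the shared size needed is $\Theta(s\log s)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $n=\lfloor(s-1)/4\rfloor$. Parts (a) and (c) follow directly from Theorems~\ref{th:main} and~\ref{th:lower}.

For (b), take $d=\lceil2\gamma\log s/\log\kappa\rceil$ in Theorem~\ref{th:main}(ii). The size is $s^{O(\sqrt\kappa)}$, which is at most $s^\kappa$ if $\kappa_0$ is large enough. Conversely, suppose that $K_n$ has a program of size at most $s^\kappa$ and depth at most $d$, where $d\ge1$. If $d>\log n$, there is nothing to prove. Otherwise Theorem~\ref{th:lower}(i) shows that $x=(\log n)/d$ satisfies $2^x/x=O(\kappa)$. Hence $x=O(\log\kappa)$.
\end{proof}

The depth bound also limits extensions of the theorem of~\cite{CF07} to rules with variables. Call a \emph{first-order rule} the universal closure of $B\to H$, where $B$ and $H$ are function-free, may contain quantifiers, and have no implications other than negations. Grounding over $[n]$ produces all instances of a rule and turns its quantifiers into conjunctions and disjunctions. Built-in relations on $[n]$, such as order or arithmetic, are evaluated to $\top$ or $\bot$.

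\begin{corollary}
No finite set of first-order rules, whatever its built-in relations, has for every $n$ a grounding over $[n]$ that is strongly equivalent to the grounding $K_n$ of $(\forall x\,(p(x)\to q(x)))\to r$.
\end{corollary}
\begin{proof}
The groundings would have bounded depth and size polynomial in $n$, contradicting Theorem~\ref{th:lower}(i).
\end{proof}

\section{Conclusions}

We have measured the cost of replacing a finite propositional theory by a strongly equivalent program in the same vocabulary. Each further level of nesting helps: at fixed depth $d$ the worst-case size is $2^{s^{1/d+o(1)}}$, and it becomes polynomial exactly when the depth reaches the order of $\log s$. With shared subformulas and unrestricted depth, the translation is quasi-linear. It cannot be made linear, and without sharing it cannot be substantially smaller than cubic. A single rule with one conditional literal witnesses all these limits.

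Three gaps remain. For fixed $d\ge2$, the exponents in Theorem~\ref{th:main}(i) and Theorem~\ref{th:lower}(i) differ by a factor $(\log s)^{1-1/d}$, which comes from recording an exact count for every piece. For theories of unbounded height, the worst-case shared size lies between $s\log s$ and $s\log^2s$. Finally, without sharing or a bound on depth, we know that the best polynomial exponent is at least $3$, but we have not determined it.

\end{document}
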